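# Balanced Wasserstein Barycenter Computation: Resampling Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinemann, Munk and Zemel approximate the Wasserstein barycenter of finitely supported measures by drawing $S$ independent points from each, with an error of order $S^{-1/2}$. We replace the independent draws by an unbiased, dependent resampling step that runs in nearly linear time. For any number of measures with $M$ atoms in $[0,1]^D$, $D\ge2$, the expected error in the $p$-Fréchet functional becomes $O(S^{-1}\min(M,S)^{1-\min(p,2)/D})$. For the quadratic cost this gives $S^{-1}$ in the plane and $S^{-2/3}$ in space, uniformly in $M$ and without regularity assumptions. Requiring equal weights in the resamples costs a logarithmic factor when $D=2\le p$, and nothing otherwise. Up to this factor, no reduction of the data to $S$ equally weighted points has a better worst-case guarantee.

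## 1 Introduction

Optimal transport (OT) allows one to average images, shapes and point clouds in a way that respects their geometry. The resulting mean, the Wasserstein barycenter of Agueh and Carlier [1], is expensive to compute when the data have many support points. It is therefore common to shrink each data measure before calling a solver. We determine how much accuracy this must cost and give a simple procedure that attains the limit.

### 1.1 The Barycenter Problem

Let $\Omega=[0,1]^D$ with $D\ge2$, and let $\mathcal P(\Omega)$ be the set of probability measures on $\Omega$. For $p\ge1$, let $W_p^p(\mu,\nu)$ be the minimum of $\mathbb E|X-Y|^p$ over couplings of $\mu$ and $\nu$. Given $\mu_1,\dots,\mu_N\in\mathcal P(\Omega)$ with $M_1,\dots,M_N$ atoms, the **$p$-Fréchet functional** is
$$F(\nu)=\frac1N\sum_{i=1}^NW_p^p(\mu_i,\nu).$$
We write $F^*$ for its minimum and $\mathbf B^*$ for the set of its minimisers, the **barycenters**. All barycenters lie in $\mathcal P(\Omega)$, since projecting an outside point onto $\Omega$ brings it closer to every data point.

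Let $\mathcal U_S\subset\mathcal P(\Omega)$ consist of the uniform measures on $S$ points, with repetitions allowed. Throughout, $\alpha=\min(p,2)$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $D$ and $p$.

### 1.2 Barycenter Computation from Reduced Data

Exact barycenters for $p=2$ can be found in polynomial time in fixed dimension (Altschuler and Boix-Adserà [2]), but large supports remain costly. Building on Sommerfeld et al. [23], Heinemann, Munk and Zemel [15] replace each $\mu_i$ by the empirical measure of $S$ independent draws. For $M_i=M$, their main result [15, Theorem 3.1] shows that a barycenter $\widehat\mu$ of the reduced data satisfies
$$\mathbb E[F(\widehat\mu)-F^*]\lesssim S^{-1/2}\begin{cases}\log(2M)&D=2,\\ M^{1/2-1/D}&D\ge3.\end{cases}\tag{1}$$
They also show that independent draws cannot beat $S^{-1/2}$, even for $M=2$.

Other analyses of independent sampling improve the factor in front of $S^{-1/2}$. Chizat et al. [9], Manole and Niles-Weed [21] and Hundrieser et al. [16] exploit the semiconcavity of dual potentials; see Kato and Wang [18] for recent refinements concerning the transport cost. Portales et al. [22] treat barycenters with a prescribed number of atoms, and Li et al. [20] treat smooth densities.

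### 1.3 Our Approach

In the computational problem the $\mu_i$ are known, so the draws need not be independent. We round the weights of each measure at random, from small dyadic cubes to large ones, whilst preserving the mass and the centre of mass of the current cube. Put
$$\rho(M,S)=\frac{\min(M,S)^{1-\alpha/D}}{S},\qquad \lambda(M,S)=\begin{cases}\log_2(2\min(M,S))&D=2\le p,\\1&\text{otherwise.}\end{cases}$$
Theorem 3.1 replaces the right-hand side of (1) by $\lambda\rho$ for resamples in $\mathcal U_S$, and by $\rho$ for weighted resamples with $O(S)$ atoms. Theorem 3.3 gives the corresponding lower bounds. For $p=2$ and $2\le S\le M$ the guarantees compare as follows.

| | $D=2$ | $D=3$ | $D=4$ | $D\ge5$ |
|---|---|---|---|---|
| Independent draws [15] | $S^{-1/2}\log M$ | $S^{-1/2}M^{1/6}$ | $S^{-1/2}M^{1/4}$ | $S^{-1/2}M^{1/2-1/D}$ |
| Independent draws, via [9, 16] | $S^{-1/2}$ | $S^{-1/2}$ | $S^{-1/2}\log S$ | $S^{-2/D}$ |
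| Balanced, equal weights | $S^{-1}\log S$ | $S^{-2/3}$ | $S^{-1/2}$ | $S^{-2/D}$ |
| Balanced, weighted | $S^{-1}$ | $S^{-2/3}$ | $S^{-1/2}$ | $S^{-2/D}$ |

The gain is polynomial in dimensions two and three, where no analysis of independent draws could achieve it. For $D\ge5$ the order improves only when $S\gg M$. We stress that for fixed $M$ any rounding of the weights has error $O(M/S)$. The content of the theorem is the dependence on $M$, above all in the practical regime $S\ll M$.

**Balanced Sampling.** The rounding step is that of the cube method of Deville and Tillé [11], a randomised form of the argument of Beck and Fiala [5]. Grafström and Tillé [13] apply it to neighbouring points, and our algorithm is a dyadic version of their method. Local moment matching is also classical for integrating smooth functions (Haber [14]).

Our contribution is the error analysis. Dual potentials have kinks, the data may concentrate along them, and the bound must hold for all potentials at once. The key is Lemma A.2, which shows that the metric entropy of convex functions (Bronshtein [7]; Dudley [12]) drops by a power once locally affine errors are ignored. Its proof uses a volume dichotomy due to Arya, da Fonseca and Mount [4].

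**Deterministic Approaches.** The data can also be quantised (Chevallier [8]; Beugnot et al. [6]). Combined with the Lipschitz estimate of [15], this gives at best $S^{-1/D}$ uniformly in $M$. Jacobs and Phillips [17] obtain more accurate grid approximations of $W_2^2$ for smooth distributions. Our bounds need no smoothness, and our resamples stay on the original supports.

### 1.4 Outline

Section 2 describes the resampling and its effect on transport costs. Section 3 contains the upper and lower bounds for barycenters, and Section 4 their computational consequences. The geometric estimates are proved in the Appendix.

## 2 Balanced Randomised Optimal Transport

Let $\mu$ have $M$ atoms. We maintain a weight vector $a$ on its support, initially $a=S\mu$, and call $x$ *fractional* if $a_x\notin\mathbb Z$.

Let $v\ne0$ be a vector supported on fractional points, with $\sum_xv_x=0$. Let $s_+,s_->0$ be maximal such that $a_x\pm s_\pm v_x\in[\lfloor a_x\rfloor,\lceil a_x\rceil]$ for all $x$. A **step along $v$** replaces $a$ by $a+s_+v$ with probability $s_-/(s_++s_-)$, and by $a-s_-v$ otherwise. A step has mean zero and makes at least one more weight an integer.

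Let $\mathcal Q_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, and set
$$n=\min(M,S),\qquad J=\lceil\log_2n\rceil,\qquad j_0=\lceil D^{-1}\log_2n\rceil,\qquad K=2^D(D+1).$$

**Algorithm 1 (Balanced resampling).** All choices are made by a fixed rule, and the steps use independent randomness.

1. For $j=J,J-1,\dots,0$ and each $Q\in\mathcal Q_j$, repeat the following while $Q$ contains at least $D+2$ fractional points. Choose $D+2$ of them, choose $v\neq0$ supported on them with $\sum_xv_x=0$ and $\sum_xv_xx=0$, and step along $v$.
2. While there are two fractional points $x,x'$, step along $\delta_x-\delta_{x'}$.
3. Return the **uniform resample** $\mu^S=a/S$. The **weighted resample** $\mu^{S,\mathrm w}$ is the value of $a/S$ at the end of level $j_0$.

The vector in line 1 exists because it has $D+2$ entries and $D+1$ linear constraints. The total weight is always $S$, so line 2 cannot leave exactly one fractional point. Hence $\mu^S\in\mathcal U_S$. The weighted resample has at most $S+(D+1)2^{j_0D}\le(K+1)S$ atoms. Both resamples are supported on $\operatorname{supp}\mu$ and have expectation $\mu$.

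There are at most $M$ steps, and only nonempty cubes need to be visited. For fixed $D$ the cost is thus $O(M\log(2n))$ arithmetic operations.

**Theorem 2.1.** *For every $\mu\in\mathcal P(\Omega)$ with $M$ atoms, every $S\ge1$ and every $p\ge1$,*
$$\mathbb E\Big[\sup_{\nu\in\mathcal P(\Omega)}\big|W_p^p(\mu^S,\nu)-W_p^p(\mu,\nu)\big|\Big]\le C\lambda(M,S)\rho(M,S).$$
*For $\mu^{S,\mathrm w}$ the same bound holds without the factor $\lambda(M,S)$.*

The proof is given in Appendix A.

The results of [15] also cover general finite metric spaces $\mathcal X$, where centres of mass are unavailable. There, balancing the masses alone (the pivotal method of Deville and Tillé [10]) gives an elementary improvement. Fix $q>1$ and an integer $L\ge0$. For $1\le l\le L$, let $\mathcal N_l$ be the covering number of $\mathcal X$ at radius $q^{-l}\operatorname{diam}\mathcal X$, and let $\mathcal N_{L+1}=|\mathcal X|$.

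**Proposition 2.2.** *Every probability measure $\mu$ on $\mathcal X$ has an unbiased resample $\mu'$, uniform on $S$ points, with*
$$\mathbb E\,W_1(\mu,\mu')\le\operatorname{diam}(\mathcal X)\sum_{l=1}^{L+1}q^{1-l}\min\Big\{2,\frac{\mathcal N_l}{2S}\Big\}.$$

*Proof.* Form a tree whose root is any point of $\mathcal X$, whose level $l\le L$ consists of the centres of a minimal cover, and whose level $L+1$ is $\mathcal X$. Attach each node of level $l$ to a nearest node of level $l-1$ by an edge of length $q^{1-l}\operatorname{diam}\mathcal X$. The tree metric dominates the original one. Hence $W_1(\mu,\mu')$ is at most the sum, over edges, of the length times $|\mu(A)-\mu'(A)|$, where $A$ is the set of leaves below the edge.

Visit the nodes from the leaves upwards. At each node, step along $\delta_x-\delta_{x'}$ for fractional $x,x'$ below it until at most one such point remains. At that moment its leaf set $A$ still has weight $S\mu(A)$. Thus $S\mu'(A)$ is an unbiased rounding of $S\mu(A)$ to an adjacent integer. If $t$ is the fractional part of $S\mu(A)$, the expected rounding error is $2t(1-t)\le\min\{1/2,2S\mu(A)\}$. Summing over each level proves the claim. ∎

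The bound for $W_1$ in [15, Theorem 2.1] is the same sum with $\sqrt{\mathcal N_l/S}$ in place of the minimum, and their barycenter bound is deduced from it. Since $\min\{2,u/2\}\le\sqrt u$, no term of our sum is larger.

## 3 Balanced Empirical Wasserstein Barycenter

We now state the main result. Apply Algorithm 1 to each $\mu_i$ with sample size $S_i$. Let $\widehat F$ be the Fréchet functional of the resamples and $\mathbf B_S^*$ the set of their barycenters. Put
$$\bar\rho=\frac1N\sum_{i=1}^N\lambda(M_i,S_i)\rho(M_i,S_i),$$
where the factors $\lambda$ are omitted if weighted resamples are used.

**Theorem 3.1.** *For all $p\ge1$, $N\ge1$ and finitely supported $\mu_1,\dots,\mu_N\in\mathcal P(\Omega)$,*
$$\mathbb E\Big[\sup_{\nu\in\mathcal P(\Omega)}|\widehat F(\nu)-F(\nu)|\Big]\le C\bar\rho,\qquad\mathbb E\Big[\sup_{\widehat\mu\in\mathbf B_S^*}F(\widehat\mu)-F^*\Big]\le2C\bar\rho.$$

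*Proof.* The first bound follows by averaging Theorem 2.1 over $i$. For $\widehat\mu\in\mathbf B_S^*$ and $\mu^*\in\mathbf B^*$ we have $\widehat F(\widehat\mu)\le\widehat F(\mu^*)$. Therefore
$$F(\widehat\mu)-F^*\le(F-\widehat F)(\widehat\mu)+(\widehat F-F)(\mu^*)\le2\sup_\nu|\widehat F(\nu)-F(\nu)|.\qquad∎$$

By convexity of $F$, the bound also holds for the linear average of the barycenters from repeated runs.

Because the resamples stay on the original supports, the improvement passes to the barycenters themselves. For $p>1$, let $\mathcal C$ be the finite set of minimisers of $y\mapsto\sum_i|x_i-y|^p$ with $x_i\in\operatorname{supp}\mu_i$. By [15, Lemma 3.8], there is a constant $C_P=C_P(\mu_1,\dots,\mu_N)>0$ such that
$$F(\nu)-F^*\ge2C_P\inf_{\mu^*\in\mathbf B^*}W_p^p(\nu,\mu^*)\qquad\text{for all }\nu\in\mathcal P(\mathcal C).\tag2$$

**Corollary 3.2.** *For $p>1$,*
$$\mathbb E\Big[\sup_{\widehat\mu\in\mathbf B_S^*}\inf_{\mu^*\in\mathbf B^*}W_p^p(\widehat\mu,\mu^*)\Big]\le\frac{C\bar\rho}{C_P}.$$

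*Proof.* Every barycenter of the resamples is supported on their centroid set (Le Gouic and Loubes [19, Theorem 8]), which is contained in $\mathcal C$. Combine (2) with Theorem 3.1. ∎

For fixed data this has order $S^{-1}$, compared with $S^{-1/2}$ in [15, Theorem 3.2]. We turn to lower bounds.

**Theorem 3.3.** *Let $N\ge2$ and $p\ge1$.*

*(a) For all $M\ge2$ and $S\ge1$ there are $\mu_1,\dots,\mu_N$, each with at most $M$ atoms, such that $F(\nu)-F^*\ge c\rho(M,S)$ for every $\nu\in\mathcal U_S$.*

*(b) For all $L\ge1$ there are $\mu_1,\dots,\mu_N$, each with $2L$ atoms, such that $F(\nu)-F^*\ge cL^{-\alpha/D}$ for every $\nu$ with at most $L$ atoms.*

*Proof.* Given $\mu$ on $[1/4,3/4]^D$, we first construct translates $\mu_i$ of $\mu$ for which
$$F(\nu)-F^*\ge cW_\alpha^\alpha(\mu,\nu).\tag3$$
If $p\le2$, take $\mu_i=\mu$. If $p>2$, we use a translation device as in [18, 21]. Choose vectors $e_i$ of length $1/4$, equally spaced on a circle so that $\sum_ie_i=0$. Let $\mu_i$ be $\mu$ shifted by $e_i$. Then $F^*\le F(\mu)\le4^{-p}$. Convexity of $t\mapsto t^{p/2}$ gives
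$$|e_i+v|^p\ge4^{-p}+\tfrac p2\,4^{2-p}\big(2e_i\cdot v+|v|^2\big).$$
Put $v=X-Y$ with $X\sim\mu$ and $Y\sim\nu$. The mean of $v$ does not depend on the coupling, so the linear terms cancel when we average over $i$. This proves (3).

For any $k\ge2$, choose points $x_1,\dots,x_k\in[1/4,3/4]^D$ at mutual distances at least $2\delta$, where $\delta=ck^{-1/D}$. The open balls $B_l$ of radius $\delta$ around them are disjoint.

For (b), let $k=2L$ and let $\mu$ be uniform on these points. At least $L$ of the balls contain no atom of $\nu$, so $W_\alpha^\alpha(\mu,\nu)\ge\delta^\alpha/2$.

For (a), let $k=\min(M,2S)$. Give mass $1/(2S)$ to each of $x_1,\dots,x_{k-1}$ and the rest to $x_k$. If $\nu\in\mathcal U_S$, then $|\mu(B_l)-\nu(B_l)|\ge1/(2S)$ for $l<k$. Under any coupling,
$$\frac{k-1}{2S}\le\sum_l|\mu(B_l)-\nu(B_l)|\le2\,\mathbb P(|X-Y|\ge\delta).$$
Hence $W_\alpha^\alpha(\mu,\nu)\ge\delta^\alpha k/(8S)\ge c\rho(M,S)$. ∎

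**Remark 3.4.** Two measures in $\mathcal U_S$ have a barycenter in $\mathcal U_S$, by the Birkhoff–von Neumann theorem. So (a) shows that already for $N=2$, no reduction of the data to $\mathcal U_S$ improves on Theorem 3.1 by more than the factor $C\lambda$, for any $M\ge2$ and $S$.

Likewise, $N$ measures with $O(S)$ atoms have a barycenter with $O(NS)$ atoms, given by a vertex of the multimarginal linear program (cf. Anderes et al. [3]). So (b) shows that, for each fixed $N\geq2$, the rate $S^{-\alpha/D}$ of the weighted resample is the best possible uniformly in $M$. Both conclusions cover reductions that inspect all the data jointly or move the support points.

## 4 Computational Consequences

For $p=2$, an expected error $\varepsilon$ is reached with $O(\varepsilon^{-1})$ weighted points per measure in the plane, and with $O(\varepsilon^{-3/2})$ equally weighted points in space. Independent sampling needs order $\varepsilon^{-2}$ draws in the worst case.

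The SUA-algorithm of [15] searches only over $\mathcal U_S$, which is motivated there by a conjecture that a uniform barycenter exists. The restriction can be justified without that conjecture.

**Corollary 4.1.** *Let $S_i=S$ for all $i$, and let $\widetilde\mu$ minimise $\widehat F$ over $\mathcal U_S$. Then*
$$\mathbb E[F(\widetilde\mu)-F^*]\lesssim\lambda(S,S)S^{-\alpha/D}.$$

*Proof.* Apply Theorem 2.1 to a finitely supported $\mu^*\in\mathbf B^*$, taking $\nu=\mu_i$. Since $\lambda\rho$ is nondecreasing in $M$, this gives $\min_{\mathcal U_S}F-F^*\lesssim\lambda(S,S)S^{-\alpha/D}$. Moreover $F(\widetilde\mu)\le\min_{\mathcal U_S}F+2\sup|\widehat F-F|$, and Theorem 3.1 bounds the last term. ∎

By Theorem 3.3(a), this is optimal up to $\lambda$ for every $N\ge2$, with constants independent of $N$. The restricted problem is nonconvex, and any optimisation error of the solver adds to the bound.

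## 5 Conclusion and Outlook

The rate $S^{-1/2}$ in randomised barycenter computation comes from the independence of the draws. Balanced resampling attains the optimal rate $S^{-\min(p,2)/D}$ at nearly linear cost, and it works with any exact solver. We have not determined whether the logarithm for $D=2\le p$ is necessary for equally weighted resamples. We have also not optimised the dependence of the constants on $D$.

## A Auxiliary Proofs

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^D$. For a cube $Q$ put
$$\omega_Q(f)=\inf_{\ell\text{ affine}}\ \sup_Q|f-\ell|.$$
For a finitely supported signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$, $\|\sigma\|=\sum_x|\sigma(\{x\})|$ and $\|\sigma\|_{\mathcal H}=\sup_{f\in\mathcal H}|\sigma(f)|$. We call $\sigma$ *balanced on $Q$* if it is supported in $Q$ and vanishes on affine functions. In that case
$$|\sigma(f)|\le\|\sigma\|\,\omega_Q(f).\tag4$$

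We use a standard fact from convex analysis. If $\phi:\mathbb R^D\to\mathbb R$ is such that $\phi-|\cdot|^2/2$ is convex, then its conjugate $\phi^*$ is finite and differentiable, $T=\nabla\phi^*$ is 1-Lipschitz, and $\partial\phi(A)=T^{-1}(A)$ for every set $A$. In particular, $\operatorname{vol}\partial\phi(A)\ge\operatorname{vol}A$ for compact $A$.

Let $I=[-1/2,1/2]^D$, and let $U'\subset U$ be the closed balls around the origin of radii $\sqrt D+2$ and $\sqrt D+3$. Part (b) of the next lemma adapts the Mahler-volume argument of [4] to functions.

**Lemma A.1.** *For each $V\ge2$ there is a finite family $\mathcal A_V$ of functions, with $\log|\mathcal A_V|\lesssim V^{3/5}$, that has the following property. If $\phi-|\cdot|^2/2$ is convex on $\mathbb R^D$ and $\operatorname{vol}\partial\phi(U)\le V$, then*

*(a) $\operatorname{diam}\partial\phi(U')\lesssim V$;*

*(b) $\omega_I(\phi-g)\lesssim1$ for some $g\in\mathcal A_V$.*

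*Proof.* The map $\partial\phi$ is upper semicontinuous with nonempty compact convex values, so $Y=\partial\phi(U')$ is compact and connected. Since $T$ is 1-Lipschitz, every unit ball centred in $Y$ lies in $\partial\phi(U)$. By connectedness, we can choose at least $\operatorname{diam}(Y)/2$ such balls with disjoint interiors. This proves (a).

For (b), subtract an affine function so that $\phi(0)=0$ and $0\in\partial\phi(0)$. Then $\phi\ge0$, and (a) gives
$$|y|\lesssim V,\qquad0\le\phi^*(y)\le y\cdot Ty\lesssim V\qquad(y\in Y).\tag5$$
Fix $x\in I$ and $y_0\in\partial\phi(x)$. The convex function $d(y)=\phi(x)+\phi^*(y)-x\cdot y$ satisfies
$$\tfrac12|x-Ty|^2\le d(y)\le\tfrac12|y-y_0|^2.$$
Hence $Y_x=\{d\le1\}$ is a convex body that lies in $Y$ and contains a unit ball. Put
$$Z_x=\{z:\ z\cdot(y-y')\le1/2\text{ for all }y,y'\in Y_x\}.$$
Then $x+Z_x\subset U'$. By John's theorem there are a point $y_1$ and a centred ellipsoid $E$ with $E\subset Y_x-y_1\subset DE$. Thus $Z_x$ contains $E^\circ/(4D)$, where $E^\circ$ is the polar ellipsoid. It follows that
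$$\operatorname{vol}(Y_x)\operatorname{vol}(Z_x)\ge c.\tag6$$

We claim that $\partial\phi(x+Z_x)\subset Y_x$. Let $z\in Z_x$ and $y\in\partial\phi(x+z)$. Then $y$ minimises $y'\mapsto d(y')-z\cdot y'$, and $d(y_0)=0$, so $d(y)\le z\cdot(y-y_0)$. Suppose that $d(y)>1$. By convexity, $y''=y_0+(y-y_0)/d(y)$ belongs to $Y_x$. But $z\cdot(y''-y_0)\ge1$, contradicting $z\in Z_x$. This proves the claim.

Now draw a random slope in $Y$ as follows. With probability $1/2$ it is uniform on $Y$, and otherwise it is $\nabla\phi(X)$ with $X$ uniform on $U'$. By the claim and (6), it falls in $Y_x$ with probability at least
$$\frac12\Big(\frac{\operatorname{vol}Y_x}{V}+\frac{\operatorname{vol}Z_x}{\operatorname{vol}U'}\Big)\ge cV^{-1/2}.$$
Take a $1/V$-net of $I$ with $O(V^D)$ points, and draw $L=\lceil C\sqrt V\log V\rceil$ independent slopes. By a union bound, with positive probability they meet $Y_x$ for every $x$ in the net. Fix such slopes $\xi_1,\dots,\xi_L$.

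The function $x\mapsto\max_l\{x\cdot\xi_l-\phi^*(\xi_l)\}$ is within $1$ of $\phi$ on the net. Both functions are $O(V)$-Lipschitz on $I$, so they differ by $O(1)$ on $I$. Rounding all coefficients to integers adds a further $O(1)$.

By (5), we may therefore let $\mathcal A_V$ consist of all maxima of $L$ affine functions with integer coefficients of size $O(V)$. Then $\log|\mathcal A_V|\lesssim\sqrt V\log^2V\lesssim V^{3/5}$. ∎

From now on let $\beta=D/2+1/5$. Bronshtein's theorem would give part (b) below with $D/2$ in place of $\beta$, which is not enough for our purpose.

**Lemma A.2.** *Let $j\ge0$, $h=2^{-j}$ and $m=h^{-D}$.*

*(a) Every $f\in\mathcal F$ satisfies $\sum_{Q\in\mathcal Q_j}\omega_Q(f)\lesssim h^2m$.*

*(b) For each integer $k\ge0$, the class $\mathcal F$ can be partitioned into at most $\exp(Cm4^{-k\beta})$ sets such that $\max_{Q\in\mathcal Q_j}\omega_Q(f-f')\lesssim4^kh^2$ whenever $f,f'$ lie in the same set.*

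*Proof.* If $k>j$, one set suffices in (b), because $\omega_Q(f)\lesssim1\le4^kh^2$. So let $0\le k\le j$ and $r=2^kh$. For $f\in\mathcal F$ and $B\in\mathcal Q_{j-k}$ with centre $x_B$, define
$$\phi_B(x)=r^{-2}f(x_B+rx)+\tfrac12|x|^2,\qquad V_B=\operatorname{vol}\partial\phi_B(U)\ge2.$$
With $\phi=f+|\cdot|^2/2$ we have $V_B=r^{-D}\operatorname{vol}\partial\phi(x_B+rU)$. The balls $x_B+rU$ have bounded overlap, and hence so do their preimages under $\nabla\phi^*$. These preimages lie in a fixed ball, since $|y-x|\le1$ for $y\in\partial\phi(x)$. Consequently
$$\sum_BV_B\lesssim r^{-D}.\tag7$$
Lemma A.1(a) gives $\operatorname{diam}\partial f(B)\lesssim rV_B$. Comparing $f$ with a supporting affine function at a point of $Q$ yields
$$\omega_Q(f)\lesssim hrV_B\qquad(Q\in\mathcal Q_j,\ Q\subset B).\tag8$$
For $k=0$, the bounds (7) and (8) prove (a).

For (b), we assign a code to $f$. It consists of the integers $u_B=\lfloor2^{-k}V_B\rfloor$ and, for each $B$ with $u_B\ge1$, a function in $\mathcal A_{2^{k+1}u_B}$ that approximates $\phi_B$ as in Lemma A.1(b). Such a function exists because $V_B\le2^{k+1}u_B$.

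Suppose that $f$ and $f'$ have the same code, and let $Q\subset B$. If $u_B=0$, then (8) bounds both $\omega_Q(f)$ and $\omega_Q(f')$ by $Chr2^k=Cr^2$. If $u_B\ge1$, then Lemma A.1(b) gives $\omega_B(f-f')\lesssim r^2$. In both cases $\omega_Q(f-f')\lesssim4^kh^2$.

It remains to count the codes. By (7), $\sum_Bu_B\le s:=C2^{-k}r^{-D}$. For any $t\in(0,1)$, the number of nonnegative integer vectors with $r^{-D}$ entries and sum at most $s$ is at most
$$\sum_ut^{\sum_Bu_B-s}=t^{-s}(1-t)^{-r^{-D}}.$$
With $t=2^{-k-1}$, the logarithm of this is $O((k+1)2^{-k}r^{-D})$. Given $(u_B)$, the logarithm of the number of choices of functions is at most
$$C\sum_B(2^ku_B)^{3/5}\le C2^{3k/5}s\lesssim2^{-2k/5}r^{-D}.$$
Both logarithms are $O(2^{-2k/5}r^{-D})$, and $2^{-2k/5}r^{-D}=m4^{-k\beta}$. ∎

**Lemma A.3.** *There is $\eta=\eta(D)>0$ with the following property. Let $1\le n\le2^{jD}$. For $Q\in\mathcal Q_j$, let $\sigma_Q$ be balanced on $Q$, with $\|\sigma_Q\|\le1$ and $\sum_Q\|\sigma_Q\|\le n$. Then, for independent uniform signs $\varepsilon_Q$,*
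$$\mathbb E\Big\|\sum_Q\varepsilon_Q\sigma_Q\Big\|_{\mathcal F}\lesssim n^{1-2/D}\big(n2^{-jD}\big)^\eta.$$

*Proof.* Let $h$ and $m$ be as in Lemma A.2, and put $\theta=n/m\le1$. Since $0\in\mathcal F$ and the signs are symmetric, we may drop the absolute value at the cost of a factor $2$.

Set $w_Q=\|\sigma_Q\|$ and $z_Q(f)=\sigma_Q(f)/w_Q$, with $z_Q=0$ if $w_Q=0$. By (4) and Lemma A.2(a), $\|z(f)\|_1\lesssim h^2m$. By Lemma A.2(b), on each set of the $k$-th partition the vector $z(f)$ varies by at most $\delta_k=C4^kh^2$ in the maximum norm.

Choose a representative of each set. Obtain $z^k(f)$ from the vector of the representative of $f$ by setting to zero all entries of modulus at most $\delta_k$. Then $\|z(f)-z^k(f)\|_\infty\le2\delta_k$, and $z^k(f)$ has at most $Cm4^{-k}$ nonzero entries. In particular, $z^k\equiv0$ for large $k$.

Let $k_0\ge0$ be minimal with $4^{k_0}\ge\theta^{-1/\beta}$, and write
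$$z=(z-z^{k_0})+\sum_{k\ge k_0}(z^k-z^{k+1}).$$
The first term contributes at most $2n\delta_{k_0}\lesssim h^2m\theta^{1-1/\beta}$ to $\sum_Q\varepsilon_Qw_Qz_Q(f)$. The $k$-th difference takes at most $\exp(Cm4^{-k\beta})$ values. Since $w_Q\le1$ and $\sum_Qw_Q\le\theta m$, each value satisfies
$$\sum_Qw_Q^2(z_Q^k-z_Q^{k+1})^2\lesssim\delta_k^2\,m\min(\theta,4^{-k}).$$
For a finite set $A$ of vectors, $\mathbb E\max_{v\in A}\sum_Q\varepsilon_Qv_Q\le\sqrt{2\log|A|}\max_{v\in A}\|v\|_2$. Therefore
$$\mathbb E\Big\|\sum_Q\varepsilon_Q\sigma_Q\Big\|_{\mathcal F}\lesssim h^2m\Big[\theta^{1-1/\beta}+\sum_{k\ge k_0}4^{k(1-\beta/2)}\min(\theta,4^{-k})^{1/2}\Big].$$

For $4^k\le1/\theta$, the summands form a geometric progression with ratio $4^{1-\beta/2}\ne1$. For larger $k$ the ratio is $4^{(1-\beta)/2}<1$. The sum is thus controlled by the values of the summand at $4^k=\theta^{-1/\beta}$ and at $4^k=1/\theta$, which are $\theta^{1-1/\beta}$ and $\theta^{(\beta-1)/2}$.

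Both exponents exceed $1-2/D$. For the first, this follows from $\beta>D/2$. For the second,
$$\frac{\beta-1}2-\Big(1-\frac2D\Big)=\frac D4+\frac2D-\frac75\ge\sqrt2-\frac75>0.$$
Since $h^2m\theta^{1-2/D}=n^{1-2/D}$, the lemma follows. ∎

To pass from convex functions to transport costs, let $\mathcal G$ be the class of functions
$$g(x)=\min_{y\in\Omega}\{|x-y|^p-\psi(y)\},\qquad x\in\Omega,$$
with $\psi$ continuous on $\Omega$. They are all $C$-Lipschitz. Kantorovich duality states that $W_p^p(\mu,\nu)=\sup_\psi\{\mu(g)+\nu(\psi)\}$. Hence
$$\sup_{\nu\in\mathcal P(\Omega)}|W_p^p(\mu',\nu)-W_p^p(\mu,\nu)|\le\|\mu'-\mu\|_{\mathcal G}.\tag9$$

**Lemma A.4.** *If $\sigma$ is a finitely supported signed measure on $\Omega$ of total mass zero and $0<r\le1$, then*
$$\|\sigma\|_{\mathcal G}\lesssim r^\alpha\|\sigma\|+r^{\alpha-2}\|\sigma\|_{\mathcal F}.$$

*Proof.* Let $\kappa(v)=|v|^p$ if $p\ge2$, and $\kappa(v)=(|v|^2+r^2)^{p/2}$ if $p<2$. For $|v|\le\sqrt D$ we have
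$$0\le\kappa(v)-|v|^p\le r^\alpha,\qquad|\nabla\kappa(v)|\lesssim1,\qquad\nabla^2\kappa(v)\preceq\Lambda\,\mathrm{Id},$$
where $\Lambda=Cr^{\alpha-2}\ge1$. Replacing the cost by $\kappa(x-y)$ in the definition of $g\in\mathcal G$ gives a function $\widetilde g$ with $|g-\widetilde g|\le r^\alpha$.

Both $\Lambda|x|^2$ and $\Lambda|x|^2-\widetilde g(x)$ are convex and $C\Lambda$-Lipschitz on $\Omega$, the latter as a maximum of such functions. Any such function $f$ extends to $\mathbb R^D$ with the same properties by $x\mapsto\inf_{y\in\Omega}\{f(y)+C\Lambda|x-y|\}$. Hence $|\sigma(\widetilde g)|\lesssim\Lambda\|\sigma\|_{\mathcal F}$. ∎

*Proof of Theorem 2.1.* Let $\sigma_j$ be the change of $a$ during level $j$ of Algorithm 1, let $\sigma_{j,Q}$ be its restriction to $Q\in\mathcal Q_j$, and let $\sigma_{-1}$ be the change during line 2. Then
$$S(\mu^{S,\mathrm w}-\mu)=\tau:=\sum_{j=j_0}^J\sigma_j,\qquad S(\mu^S-\mu)=\tau+\sum_{j=-1}^{j_0-1}\sigma_j.$$
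We use three properties of the algorithm.

1. Each $a_x$ stays in an interval of length at most one, and $a$ is nonnegative with total weight $S$. Any two states therefore differ by at most $\min(M,2S)\le2n$ in $\|\cdot\|$. In particular, $\|\tau\|\le2n$ and $\|\sigma_j\|\le2n$.
2. Each $\sigma_{j,Q}$ is balanced on $Q$. Given the state at the start of level $j$, these measures are independent and have mean zero.
3. If $0\le j<J$, then at the start of level $j$ each child of $Q$ has at most $D+1$ fractional points. Hence $\|\sigma_{j,Q}\|\le K$.

*Fine levels.* By (4) and the Lipschitz property, $\|\sigma_J\|_{\mathcal F}\lesssim n2^{-J}\le1$. For $j_0\le j<J$, property 2 and the symmetrisation inequality give
$$\mathbb E\|\sigma_j\|_{\mathcal F}\le2\,\mathbb E\Big\|\sum_Q\varepsilon_Q\sigma_{j,Q}\Big\|_{\mathcal F},$$
where the signs are independent of the algorithm. By properties 1 and 3, Lemma A.3 applies conditionally to the measures $\sigma_{j,Q}/K$. Since $2^{j_0D}\ge n$, we obtain
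$$\mathbb E\|\tau\|_{\mathcal F}\lesssim1+n^{1-2/D}\sum_{j\ge j_0}\big(n2^{-jD}\big)^\eta\lesssim n^{1-2/D}.$$
Lemma A.4 with $r=n^{-1/D}$ now yields $\mathbb E\|\tau\|_{\mathcal G}\lesssim n^{1-\alpha/D}$. Dividing by $S$ and using (9) proves the claim for $\mu^{S,\mathrm w}$.

*Coarse levels.* Let $0\le j<j_0$. Property 3, (4) and Lemma A.2(a) give $\|\sigma_j\|\lesssim2^{jD}$ and $\|\sigma_j\|_{\mathcal F}\lesssim2^{j(D-2)}$. Lemma A.4 with $r=2^{-j}$ then gives $\|\sigma_j\|_{\mathcal G}\lesssim2^{j(D-\alpha)}$. Finally, $\sigma_{-1}$ has total mass zero and $\|\sigma_{-1}\|\le D+1$, so $\|\sigma_{-1}\|_{\mathcal G}\lesssim1$. Altogether,
$$\sum_{j=-1}^{j_0-1}\|\sigma_j\|_{\mathcal G}\lesssim1+\sum_{j=0}^{j_0-1}2^{j(D-\alpha)}\lesssim\lambda(M,S)\,n^{1-\alpha/D},$$
because $D>\alpha$ unless $D=2\le p$. Adding the bound for $\tau$, dividing by $S$ and using (9) completes the proof. ∎
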